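\documentclass[reqno]{amsart}

\usepackage{amsthm, amsmath, amssymb, amsfonts}
\usepackage[english]{babel}
\usepackage{enumitem}
\usepackage[round]{natbib}
\usepackage[colorlinks=true, linkcolor=blue, citecolor=blue, urlcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bK}{\mathbb{K}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\bs}{\bar{s}}
\newcommand{\hy}{\hat{y}}
\newcommand{\tR}{\widetilde{R}}
\newcommand{\eps}{\varepsilon}
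\newcommand{\A}[1]{\textup{($\mathcal{A}#1$)}}
\newcommand{\step}[1]{\par\medskip\textsc{Step #1.}}

\title[Sharp rates for the Kelly approximation]{Sharp rates for the Kelly approximation of long-run risk-sensitive portfolios with proportional transaction costs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study the long-run loss of an investor with risk-sensitivity parameter $\gamma\uparrow 0$ who follows the Kelly strategy. Log-prices form a L\'evy process, short sales are excluded, and trades take place at renewal times with proportional costs. Log-returns have a finite mean and all negative exponential moments. We show that the loss is $o(|\gamma|^\alpha)$ if they have a moment of order $\alpha\in[1,2)$, and $O(\gamma^2)$ if they have finite variance. Under a full-support condition, it is $O(\gamma^2)$ with no further moments if there are no costs or only two assets. Our main result is that this fails in all remaining cases. For three or more assets, any commissions that are not all zero, and any $\alpha\in[1,2)$, we construct jump-diffusion markets with full support which show that the rate $o(|\gamma|^\alpha)$ cannot be improved.

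\bigskip
\noindent \textbf{Keywords:} risk-sensitive criterion; Kelly strategy; proportional transaction costs; rate of convergence; heavy tails

\bigskip
\noindent \textbf{MSC2020 subject classifications:} 91G10, 93E20, 90C40, 60G51
\end{abstract}

\maketitle

\section{Introduction}\label{S:intro}

In this paper, we determine how much a mildly risk-averse investor can lose by following the Kelly strategy when trading is subject to proportional costs. The investor may trade at renewal times $\tau_0=0<\tau_1<\ldots$ and evaluates a strategy $\Pi$ with initial weights $\pi$ and unit initial wealth by
\begin{equation}\label{eq:J}
J^\gamma(\Pi,\pi):=\liminf_{n\to\infty}\frac{1}{\E[\tau_n]}\,\mu^\gamma[\ln W(\tau_n-)].
\end{equation}
Here $W(\tau_n-)$ is the wealth just before the trade at $\tau_n$, while $\mu^\gamma[Z]:=\frac1\gamma\ln\E[e^{\gamma Z}]$ for $\gamma<0$ and $\mu^0[Z]:=\E[Z]$. Let $\lambda^\gamma$ be the optimal value, and let $\Pi^0$ be the Kelly strategy, i.e.\ the strategy induced by the Bellman equation for $\gamma=0$. Our subject is the \emph{loss}
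\begin{equation}\label{eq:loss}
\cL(\gamma,\pi):=\lambda^\gamma-J^\gamma(\Pi^0,\pi)\geq 0 .
\end{equation}

The envelope principle suggests that $\cL(\gamma,\pi)=O(\gamma^2)$: the optimal strategy should move by $O(|\gamma|)$, and the objective should be flat at its maximum. We show that this prediction survives heavy-tailed returns in a frictionless market with full support, and that it survives transaction costs when the variance is finite. When heavy tails and costs are both present, it can fail by a full power of $|\gamma|$, however small the costs are.

The growth-optimal criterion goes back to~\cite{Kel1956}, and the risk-sensitive criterion was brought into portfolio theory by~\cite{BiePli1999}. The passage from one to the other is well understood in several settings. For finite Markov decision processes under mixing conditions, some risk-neutral optimal policy is exactly optimal for all $\gamma<0$ close to zero; see~\citet[Remark 3.4]{BauPitSte2024}. For bounded rewards on general state spaces, convergence of the functionals under uniform ergodicity conditions is proved in~\cite{Ste2024}. In frictionless markets with a finite horizon, \cite{Nut2012} proves convergence results towards logarithmic utility, and~\cite{LarMosZit2018} obtain second-order expansions of the value under perturbations of the model. With proportional costs and i.i.d.\ returns, the problem~\eqref{eq:J} was solved in discrete time by~\cite{PitSte2023}.

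The closest reference is~\cite{JelSte2026}, whose model we use. Their Theorem 4.4 states that $\sup_\pi\cL(\gamma,\pi)\to0$ as $\gamma\uparrow0$ under Assumptions \A1--\A3 below, which require of the log-returns only a finite mean and a light left tail. No rate is stated. The proof bounds the loss by a multiple of the gap between the mean and the entropic utility of a one-period reward, and this gap is of order $|\gamma|$ already for Gaussian returns. We are not aware of a better upper bound, or of any lower bound, for this problem. We identify the best possible rate in that theorem through the following three results, all under \A1--\A3.

\begin{enumerate}[label=(\arabic*),leftmargin=*]
\item \textbf{A general upper bound.} In Theorem~\ref{th:upper} we show that the loss is always $o(|\gamma|)$. It is $o(|\gamma|^\alpha)$ if the log-returns have a moment of order $\alpha\in[1,2)$, and $O(\gamma^2)$ if they have finite variance.
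\item \textbf{The quadratic rate without a variance.} Under the full-support condition \A4, we show in Theorem~\ref{th:quadratic} that the loss is $O(\gamma^2)$ if there are no costs, or there are two assets, or the Kelly strategy always holds every asset. No further moment is needed.
\item \textbf{A matching lower bound.} Theorem~\ref{th:lower} is the main result. Take at least three assets, any commissions that are not all zero, any $\alpha\in[1,2)$, and any positive function $\omega$ with $\omega(0+)=0$. We construct a jump-diffusion market with full support, unit waiting times, and a finite moment of order $\alpha$, in which
\[
\limsup_{\gamma\uparrow0}\frac{\inf_\pi\cL(\gamma,\pi)}{|\gamma|^\alpha\,\omega(|\gamma|)}=\infty
\qquad\text{and}\qquad
\inf_\pi\cL(\gamma,\pi)\geq\frac{|\gamma|^\alpha}{C\ln^6(1/|\gamma|)}
\]
for all $\gamma<0$ close to zero. Thus, the quadratic rate holds in every market with full support if and only if there are no costs or at most two assets.
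\end{enumerate}

The lower bound rests on the following mechanism. Without costs, the Kelly weights are fixed, so each of them is either zero or bounded away from zero. With costs, they depend on the current position, and one of them can visit every small scale $\delta$ with a frequency that decays very slowly in $\delta$. In our example, such a position is held partly for the sake of an event of probability almost $\delta$, on which the whole market also rises by the factor $\exp(\delta^{-1/\alpha})$. An investor with $|\gamma|\approx\delta^{1/\alpha}$ gives this event markedly less weight, and gains almost $\delta\approx|\gamma|^\alpha$ by reducing the position.

Several of our tools are classical. The num\'eraire property of the Kelly strategy can be found in~\cite{AlgCov1988} and~\cite{Lon1990}, and, with costs, in~\cite{BahEvsTak2009}. Bounding power utility by H\"older's inequality is a standard duality argument; see~\cite{GuaRob2012}. We use marginal values as shadow prices, in the spirit of~\cite{KalMuh2010}, and a span estimate for small risk of the type used in~\cite{DiMSte2000}. The description of exponential growth rates through regeneration cycles follows~\cite{NeyNum1987}. We prove the versions that we need.

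The rest of the paper is arranged as follows. Section~\ref{S:prelim} describes the model and quotes the results on which we rely. Section~\ref{S:kelly} collects three properties of the Kelly rebalancing. The upper bounds are proved in Section~\ref{S:upper} and the lower bound in Section~\ref{S:lower}. Section~\ref{S:examples} contains two short complementary examples.

\section{Preliminaries}\label{S:prelim}

We first fix the notation. Let $d\geq2$. For $x,y\in\R^d$, we write $|x|$ for the $\ell^1$-norm, $\langle x,y\rangle$ for the scalar product, and $x\cdot y$ for the component-wise product. Inequalities between vectors are component-wise, and $e_1,\ldots,e_d$ is the canonical basis. We set $\bK:=\R^d_+\setminus\{0\}$, $\cS:=\{x\in\bK\colon|x|=1\}$, and $\cS_0:=\cS\cap(0,\infty)^d$. The letter $C$ denotes a finite positive constant which may change from line to line.

The market consists of $d$ assets with positive prices $S_i(t)$. The waiting times $\eta_n:=\tau_n-\tau_{n-1}$ are i.i.d.\ and independent of the prices. We set $R^{(n)}_i:=S_i(\tau_n)/S_i(\tau_{n-1})$, $R:=R^{(1)}$, $r_i:=\ln R_i$, and
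\[
\zeta_+:=\max_i r_i^+,\qquad \zeta_-:=\max_i r_i^-.
\]
A superscript $(n)$ always marks the copy of an object that belongs to the $n$th period. We use the following conditions, which are equivalent to those with the same labels in~\cite{JelSte2026}.
\begin{enumerate}
\item[\A1] (Increments). The process $\ln S$ is right-continuous, with stationary and independent increments.
\item[\A2] (Waiting times). We have $\eta_1>0$ a.s.\ and $\bar\eta:=\E[\eta_1]<\infty$.
\item[\A3] (Integrability). We have $\E[\zeta_+]<\infty$ and $\E[e^{t\zeta_-}]<\infty$ for all $t>0$.
\item[\A4] (Full support). For each $t>0$, the vector $(S_i(t)/S_i(0))_{i}$ divided by its norm has full support in $\cS$.
\end{enumerate}
Assumptions \A1--\A3 are in force throughout. Assumption \A4 is invoked explicitly; it implies that $R/|R|$ has full support in $\cS$.

Let $c_i,h_i\in[0,1)$ be the commissions for buying and selling asset $i$. Put $a_i:=1+c_i$, $b_i:=1-h_i$, $\bar c:=\max_i\max(c_i,h_i)$, and $\bs:=(1-\bar c)/(1+\bar c)$. Positions are vectors of capital held in each asset. The cash needed to change a position by $z\in\R^d$ is
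\begin{equation}\label{eq:P}
P(z):=\sum_{i=1}^d(a_iz_i^+-b_iz_i^-)=\max_{b\leq z'\leq a}\langle z',z\rangle .
\end{equation}
The budget set and the self-financing frontier are $\cK(x):=\{y\in\R^d_+\colon P(y-x)\leq0\}$ and $\Sigma(x):=\{y\in\R^d_+\colon P(y-x)=0\}$. Since $P$ is sublinear and $|y|-|x|\leq P(y-x)\leq(1+\bar c)|y|-(1-\bar c)|x|$, for $x,x',y\in\R^d_+$ we have
\begin{equation}\label{eq:K}
\begin{gathered}
\cK(x)+\cK(x')\subset\cK(x+x'),\qquad y\in\cK(x)\implies\cK(y)\subset\cK(x),\\
|y|\leq\bs|x|\implies y\in\cK(x),\qquad y\in\Sigma(x)\implies\bs|x|\leq|y|\leq|x|.
\end{gathered}
\end{equation}
Let $\cG_n$ be the information available at $\tau_n$; the vector $R^{(n+1)}$ is independent of $\cG_n$. A \emph{strategy} started from $x_0\in\bK$ is an adapted sequence $(x_n,y_n)$ with
\[
y_n\in\Sigma(x_n),\qquad x_{n+1}=y_n\cdot R^{(n+1)} .
\]
In~\eqref{eq:J} we have $x_0=\pi\in\cS$ and $W(\tau_n-)=|x_n|$.

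A solution to the Bellman equation for $\gamma\leq0$ consists of a constant $\lambda^\gamma$ and a continuous map $U^\gamma\colon\bK\to\R$ such that $U^\gamma(tx)=\ln t+U^\gamma(x)$ for $t>0$ and
\begin{equation}\label{eq:Bellman}
U^\gamma(x)+\lambda^\gamma\bar\eta=\max_{y\in\cK(x)}F^\gamma(y),\qquad F^\gamma(y):=\mu^\gamma[U^\gamma(y\cdot R)],
\end{equation}
with $F^\gamma(0):=-\infty$. Both $U^\gamma-\ln|\cdot|$ and $F^\gamma-\ln|\cdot|$ are bounded on $\bK$. The solution has a \emph{concave lift} if $e^{U^\gamma}$ is concave. We rely on the following facts.

\begin{theorem}[\citealp{JelSte2026}, Theorems 2.2, 3.10, 3.14 and Lemma 3.6]\label{th:JS}
Let $\gamma\leq0$ and assume \A1--\A3.
\begin{enumerate}[label=(\roman*)]
\item Equation~\eqref{eq:Bellman} has a solution with a concave lift. For such a solution, $U^\gamma$ and $F^\gamma$ are concave.
\item For any solution, the maximisers in~\eqref{eq:Bellman} lie in $\Sigma(x)$. For every $\pi\in\cS$, the constant $\lambda^\gamma$ is the maximum of $J^\gamma(\cdot,\pi)$, and it is attained by following the maximisers.
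\item Under \A4, for a solution with a concave lift, the maximiser is unique and continuous in $x$.
\end{enumerate}
\end{theorem}

From now on, we fix a solution for $\gamma=0$ with a concave lift, and write $U:=U^0$, $F:=F^0$, and $\lambda:=\lambda^0\bar\eta$. We also fix a Borel, positively homogeneous selection $\hy(x)$ of its maximisers. All results hold for each such choice. The \emph{Kelly strategy} $\Pi^0$ is given by $y_n=\hy(x_n)$, its loss is defined by~\eqref{eq:loss}, and
\[
\cP:=\{\hy(x)/|\hy(x)|\colon x\in\bK\}
\]
is the set of its post-trade weights. By~\eqref{eq:K} and~\eqref{eq:Bellman},
\begin{equation}\label{eq:mono}
U(y)\leq U(x)\ \text{ for }y\in\cK(x)\setminus\{0\},\qquad U(\pi)+\lambda=F(\pi)\ \text{ for }\pi\in\cP.
\end{equation}
Under \A4, the set $\cP$ is compact and $\hy(\pi)=\pi$ on $\cP$.

\section{Properties of the Kelly rebalancing}\label{S:kelly}

The first lemma says that the frictionless first-order conditions and the num\'eraire property remain true up to constant factors.

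\begin{lemma}\label{lm:marginal}
The following statements hold:
\begin{enumerate}[label=(\roman*)]
\item For $x\in\bK$ and $x'\in\R^d_+$, we have
\[
\ln\Big(1+\frac{\bs|x'|}{|x|}\Big)\leq U(x+x')-U(x)\leq\ln\Big(1+\frac{|x'|}{\bs|x|}\Big).
\]
\item If $(x_n,y_n)$ is the Kelly strategy, $(x_n',y_n')$ is any strategy, and $x_0,x_0'\in\cS$, then $\E[|x_n'|/|x_n|]\leq\bs^{-2}$ for all $n$.
\item For $\pi\in\cP$ and any $i$, we have $\E[R_i/\langle\pi,R\rangle]\leq\bs^{-2}$. If $\pi_i>0$, then also $\E[R_i/\langle\pi,R\rangle]\geq\bs^{2}$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) With $t:=|x'|/|x|$, we get from~\eqref{eq:K} that $(1+\bs t)x\in\cK(x+x')$ and $x+x'\in\cK((1+t/\bs)x)$. Now apply~\eqref{eq:mono}.

(ii) For $t>0$ we have $y_n+ty_n'\in\cK(x_n+tx_n')$. Iterating~\eqref{eq:Bellman}, we obtain
\[
\E[U(x_n+tx_n')]-U(x_0+tx_0')\leq n\lambda=\E[U(x_n)]-U(x_0).
\]
By (i), this gives $\E[\ln(1+t\bs|x_n'|/|x_n|)]\leq t/\bs$. Divide by $t$, let $t\downarrow0$, and use Fatou's lemma.

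(iii) By~\eqref{eq:Bellman} and~\eqref{eq:mono}, we have $F(y)-F(\pi)\leq U(y)-U(\pi)$ for all $y\in\bK$. For $y=\pi+te_i$, the first bound follows as in (ii). For $y=\pi-te_i$ with $0<t\leq\pi_i/2$, part (i) gives
\[
\ln(1+\bs t)\leq U(\pi)-U(y)\leq F(\pi)-F(y)\leq\frac{t}{\bs}\,\E\Big[\frac{R_i}{\langle y,R\rangle}\Big].
\]
The last integrand is at most $2/\pi_i$, so the second bound follows by dividing by $t$ and letting $t\downarrow0$.
\end{proof}

Next, we show that a Kelly trade can be imitated from any other position by a linear rule: sell the same fractions and divide the proceeds in the same proportions.

\begin{lemma}\label{lm:linear}
There are matrices $M(x)$ with non-negative entries, Borel in $x\in\bK$, such that $M(x)x=\hy(x)$ and $M(x)x'\in\Sigma(x')$ for all $x'\in\R^d_+$. In particular, $-\theta x\leq z\leq\theta x$ implies $-\theta\hy(x)\leq M(x)z\leq\theta\hy(x)$.
\end{lemma}
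\begin{proof}
Let $y:=\hy(x)$ and $I:=\{i\colon y_i<x_i\}$. If $I$ is empty, then $y=x$ and we take the identity. Otherwise, we set
\[
(M(x)x')_i:=\begin{cases}x_i'y_i/x_i,&i\in I,\\ x_i'+\varphi(x')(y_i-x_i),&i\notin I,\end{cases}
\qquad \varphi(x'):=\frac{\sum_{j\in I}b_j(1-y_j/x_j)x_j'}{\sum_{j\in I}b_j(x_j-y_j)}.
\]
Since $y\in\Sigma(x)$, the denominator of $\varphi$ equals $\sum_{i\notin I}a_i(y_i-x_i)$. Hence, the cost of the purchases in the trade from $x'$ equals the proceeds of the sales.
\end{proof}

Finally, we describe the Kelly rebalancing near the vertices. For $j=1,\ldots,d$ and $t>0$, let
\[
\ell_j(x):=x_j+\frac1{b_j}\sum_{i\neq j}a_ix_i,\qquad
\cC_j(t):=\{x\in\bK\colon x_i\leq t\,\ell_j(x)\,\hy_i(e_j)\text{ for all }i\neq j\}.
\]
Directly from the definition,
\begin{equation}\label{eq:margin}
x\in\cC_j(1/3)\ \text{ and }\ x/2\leq x'\leq3x/2\quad\implies\quad x'\in\cC_j(1).
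\end{equation}

\begin{lemma}\label{lm:cone}
Assume \A4. If $x\in\cC_j(1)$, or if $\hy_i(x)>x_i$ for all $i\neq j$, then $\hy(x)=\ell_j(x)\hy(e_j)$ and $U(x)=\ln\ell_j(x)+U(e_j)$.
\end{lemma}
\begin{proof}
Let $\mathcal{H}:=\{y\in\R^d_+\colon\ell_j(y)\leq\ell_j(x)\}$. By~\eqref{eq:P}, we have $\cK(x)\subset\mathcal{H}$, and the two sets contain the same points $y$ with $y_i\geq x_i$ for all $i\neq j$. In particular,
\begin{equation}\label{eq:Kej}
\cK(e_j)=\{y\in\R^d_+\colon\ell_j(y)\leq1\},
\end{equation}
so $\ell_j(x)\hy(e_j)$ is the unique maximiser of $F$ over $\mathcal{H}$. In the first case, this point belongs to $\cK(x)$. In the second case, $\hy(x)$ is a local maximiser of the concave map $F$ over $\mathcal{H}$, hence a global one. The formula for $U$ follows from~\eqref{eq:Bellman}.
\end{proof}

\section{Upper bounds for the loss}\label{S:upper}

In this section, constants may depend on the market and on $U$, but not on $\gamma$, on time, or on the initial weights.

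\subsection{The general bound}

We show that no strategy at the parameter $\gamma$ does better than the Kelly strategy at $\gamma/(1-\gamma)$. These two parameters differ by at most $\gamma^2$, which leads to the following estimate.

\begin{theorem}\label{th:upper}
Assume \A1--\A3. Then, for $\gamma\in[-1,0)$,
\begin{equation}\label{eq:upper}
\sup_{\pi\in\cS}\cL(\gamma,\pi)\leq C\gamma^2+C\,\E\big[\min(|\gamma|\zeta_+,\gamma^2\zeta_+^2)\big].
\end{equation}
In particular, as $\gamma\uparrow0$, the left-hand side is $o(|\gamma|)$. It is $o(|\gamma|^\alpha)$ if $\E[|r|^\alpha]<\infty$ for some $\alpha\in[1,2)$, and it is $O(\gamma^2)$ if $\E[|r|^2]<\infty$.
\end{theorem}
\begin{proof}
Let $(x_n,y_n)$ be the Kelly strategy and $(x_n',y_n')$ an optimal strategy for $\gamma$, both started from $\pi$. Put $p:=|\gamma|$ and $\gamma':=\gamma/(1+p)$. By H\"older's inequality,
\[
\E[|x_n|^{\gamma'}]\leq\big(\E[|x_n'|^\gamma]\big)^{1/(1+p)}\big(\E[|x_n'|/|x_n|]\big)^{p/(1+p)}.
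\]
Together with Lemma~\ref{lm:marginal}(ii), this gives
\begin{equation}\label{eq:holder}
\mu^\gamma[\ln|x_n'|]\leq\mu^{\gamma'}[\ln|x_n|]+C.
\end{equation}

By~\eqref{eq:Bellman}, the process $m_n:=U(x_n)-U(\pi)-n\lambda$ is a martingale. It differs from $\ln|x_n|-n\lambda$ by at most $C$. The function $\Lambda_n(t):=\ln\E[e^{tm_n}]$, $t\leq0$, is convex and non-negative. We have $\gamma=(1-u)\gamma'+u\cdot2\gamma$ with $u:=p/(1+2p)\leq p$, so $\Lambda_n(\gamma)\leq\Lambda_n(\gamma')+p\Lambda_n(2\gamma)$. Hence
\begin{equation}\label{eq:convex}
\mu^{\gamma'}[m_n]-\mu^\gamma[m_n]=\frac{\Lambda_n(\gamma)-(1+p)\Lambda_n(\gamma')}{p}\leq\Lambda_n(2\gamma).
\end{equation}

The $n$th increment of the martingale lies between $-C-\zeta_-^{(n)}$ and $C+\zeta_+^{(n)}$. Let $\psi(t):=e^t-1-t$. Conditioning successively, we obtain $\Lambda_n(2\gamma)\leq n\phi(\gamma)$, where
\[
\phi(\gamma):=\E[\psi(2p(C+\zeta_-))]+\E[\psi(-2p(C+\zeta_+))].
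\]
By~\eqref{eq:holder} and~\eqref{eq:convex}, we get $\cL(\gamma,\pi)\leq\phi(\gamma)/\bar\eta$. Since $\psi(pt)\leq p^2e^t$ and $\psi(-t)\leq\min(t,t^2)$ for $t\geq0$, Assumption \A3 yields~\eqref{eq:upper}.

Finally, $p^{-\alpha}\min(p\zeta_+,p^2\zeta_+^2)\leq\zeta_+^\alpha$ for $\alpha\in[1,2]$, and the left-hand side tends to zero with $p$ if $\alpha<2$. The stated rates follow by dominated convergence.
\end{proof}

\subsection{The quadratic rate}

For $\gamma<0$, Jensen's inequality under the measure with density proportional to $e^{\gamma\Xi}$ gives
\begin{equation}\label{eq:jensen}
\mu^\gamma[\Xi+Z]-\mu^\gamma[\Xi]\leq\frac{\E[e^{\gamma\Xi}Z]}{\E[e^{\gamma\Xi}]},
\end{equation}
whenever $\mu^\gamma[\Xi]$ is finite and $e^{\gamma\Xi}Z^+$ is integrable. The next lemma bounds the right-hand side for a single period. Its key hypothesis is that no weight is small and positive.

\begin{lemma}\label{lm:onestep}
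Assume \A4 and let $K\geq1$. Let $\pi\in\cS$ have all coordinates in $\{0\}\cup[1/K,1]$, and let $y\in\bK$ satisfy $|y|\leq K$. Let $z$ be a random vector in $[1/K,K]^d$, and let $\Xi$ be a random variable with $-K-\zeta_-\leq\Xi\leq K+\zeta_+$. If $Y:=\langle z\cdot R,y\rangle/\langle z\cdot R,\pi\rangle$ satisfies $\E[Y]\leq1$, then
\[
\E[e^{\gamma\Xi}\ln Y]\leq C\gamma^2\,\E[e^{\gamma\Xi}],\qquad\gamma\in[-1,0),
\]
where $C$ depends only on $K$ and the law of $R$.
\end{lemma}
\begin{proof}
Let $\rho:=(\E[(\sqrt Y-1)^2])^{1/2}$, and let $\Delta:=\max_j|y_j-\pi_j|\leq K$ be attained at the index $i$. By \A4, the event $\{\sum_{j\neq i}R_j\leq R_i/(2K^2)\}$ has positive probability. On it, we have $|\langle z\cdot R,y-\pi\rangle|\geq\Delta z_iR_i/2$ and $\langle z\cdot R,\pi\rangle\leq z_iR_i$. Thus $|Y-1|\geq\Delta/2$ and $|\sqrt Y-1|\geq\Delta/(6K)$ there, which shows that $\Delta\leq C\rho$. The hypothesis on $\pi$ gives $y\geq(1-K\Delta)\pi$, so that, everywhere,
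\[
(1-\sqrt Y)^+\leq(1-Y)^+\leq K\Delta\leq C\rho.
\]
We also have $(e^{\gamma\Xi}-1)^+\leq|\gamma|e^{K+\zeta_-}$ and $(1-e^{\gamma\Xi})^+\leq|\gamma|(K+\zeta_+)$. Using $\ln Y\leq2(\sqrt Y-1)$, the bound $2\E[\sqrt Y-1]=\E[Y]-1-\rho^2\leq-\rho^2$, and the Cauchy--Schwarz inequality, we get
\begin{align*}
\E[e^{\gamma\Xi}\ln Y]&\leq-\rho^2+2\E[(e^{\gamma\Xi}-1)^+(\sqrt Y-1)^+]+2\E[(1-e^{\gamma\Xi})^+(1-\sqrt Y)^+]\\
&\leq-\rho^2+C|\gamma|\rho\leq C\gamma^2 .
\end{align*}
It remains to note that $\E[e^{\gamma\Xi}]\geq\E[e^{-K-\zeta_+}]>0$.
\end{proof}

\begin{theorem}\label{th:quadratic}
Assume \A1--\A4 and at least one of the following conditions:
\[
\textup{(a) } c=h=0;\qquad\textup{(b) } \cP\subset\cS_0;\qquad\textup{(c) } d=2 .
\]
Then $\sup_{\pi\in\cS}\cL(\gamma,\pi)=O(\gamma^2)$ as $\gamma\uparrow0$.
\end{theorem}
\begin{proof}
We first settle (a) and reduce (c) to (b). The remaining three steps deal with (b).

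\step{1} Evaluating~\eqref{eq:Bellman} at a maximum point of $U^\gamma$ on $\cS$, we get $\lambda^\gamma\bar\eta\leq\sup_{\pi\in\cS}\mu^\gamma[\ln\langle\pi,R\rangle]$. Suppose that $\pi^\circ\in\cS$ satisfies $\E[R_i/\langle\pi^\circ,R\rangle]\leq1$ for all $i$. Then~\eqref{eq:jensen} and Lemma~\ref{lm:onestep}, with $z=(1,\ldots,1)$ and $\Xi=\ln\langle\pi^\circ,R\rangle$, give
\begin{equation}\label{eq:static}
\lambda^\gamma\bar\eta\leq\mu^\gamma[\ln\langle\pi^\circ,R\rangle]+C\gamma^2 .
\end{equation}
In case (a), the set $\cK(x)$ depends only on $|x|$, so $\cP$ is a single point $\pi^\circ$. By Lemma~\ref{lm:marginal}(iii) with $\bs=1$, inequality~\eqref{eq:static} applies, and it is the claim.

Now let $d=2$ and suppose that (b) fails, say $e_1\in\cP$. Started from $e_1$, the Kelly strategy holds only asset 1. Comparing it with holding asset 2, we get from Lemma~\ref{lm:marginal}(ii) that $(\E[R_2/R_1])^n$ is bounded. Hence $\E[R_2/R_1]\leq1$, and~\eqref{eq:static} holds with $\pi^\circ=e_1$. By \A4 and Jensen's inequality, $\E[R_1/R_2]>1$, so the same argument shows that $e_2\notin\cP$. By Lemma~\ref{lm:cone} with $j=1$, asset 2 is never bought, so asset 1 is never sold. Thus, from any $\pi$, the Kelly strategy keeps a positive and non-decreasing number of units of asset 1 after the first trade. This gives $J^\gamma(\Pi^0,\pi)\geq\mu^\gamma[r_1]/\bar\eta$, and the claim follows from~\eqref{eq:static}.

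\step{2} From now on we assume (b), so the coordinates of points of $\cP$ are bounded away from zero. We show that $U$ is differentiable on $(0,\infty)^d$. For a small $t>0$, on the event $A:=\{R_i\leq tR_1\text{ for all }i\neq1\}$ we have $\pi\cdot R\in\cC_1(1/3)$ for all $\pi\in\cP$. By \A4, $\Pb[A]>0$. For $\theta\in(0,1/2]$, let
\[
\chi(\theta):=\sup\{2U(x)-U(x+z)-U(x-z)\colon x\in(0,\infty)^d,\ -\theta x\leq z\leq\theta x\}<\infty .
\]
Given such $x$ and $z$, put $y:=\hy(x)$ and $z':=M(x)z$. By~\eqref{eq:Bellman} and Lemma~\ref{lm:linear}, the expression under the supremum is at most
\[
\E[2U(y\cdot R)-U((y+z')\cdot R)-U((y-z')\cdot R)].
\]
The integrand is at most $\chi(\theta)$. On $A$ it is at most $-\ln(1-\theta^2)$, by~\eqref{eq:margin} and Lemma~\ref{lm:cone}. Hence $\chi(\theta)\leq-\ln(1-\theta^2)=o(\theta)$. As $U$ is concave, it is differentiable.

Let $g:=\nabla U$. We have $\langle g(x),x\rangle=1$, and $|x|g(x)\in[\bs,1/\bs]^d$ by Lemma~\ref{lm:marginal}(i). For $y=\hy(x)$, $y'\in\cK(x')$, and $t>0$, equation~\eqref{eq:Bellman} gives $F(y+ty')-F(y)\leq U(x+tx')-U(x)$. By Fatou's lemma,
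\begin{equation}\label{eq:shadow}
\E[\langle g(y\cdot R),y'\cdot R\rangle]\leq\langle g(x),x'\rangle .
\end{equation}

\step{3} Let $\gamma\in[-1,0)$. For $y$ with $y/|y|\in\cP$, let $G_n(y):=\mu^\gamma[\ln|y_n|]$, computed for the Kelly strategy started from $y$. Let $s_n:=\sup_\cP G_n-\inf_\cP G_n$. We show that $s_n\leq C$ for all $n$ if $|\gamma|$ is small.

We have $G_{n+1}(\pi)=\mu^\gamma[\Xi_\pi]$ with $\Xi_\pi:=G_n(\hy(\pi\cdot R))$. For $\pi,\pi'\in\cP$, the norms of $\hy(\pi\cdot R)$ and $\hy(\pi'\cdot R)$ differ by a bounded factor, and on $A$ these vectors are proportional. Hence $\Xi_{\pi'}-\Xi_\pi\leq C+s_n1_{A^c}$. Moreover, $\ln\bs-\zeta_-\leq\Xi_\pi-\inf_\cP G_n\leq\zeta_++s_n$, so
\[
\E[e^{\gamma\Xi_\pi}1_A]\geq C^{-1}e^{-|\gamma|s_n}\,\E[e^{\gamma\Xi_\pi}].
\]
By~\eqref{eq:jensen}, there is $C_1\geq1$ such that $s_{n+1}\leq C_1+s_n(1-e^{-|\gamma|s_n}/C_1)$. Since $s_0=0$, induction gives $s_n\leq eC_1^2$ whenever $|\gamma|\leq1/(eC_1^2)$.

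\step{4} Fix such a $\gamma$. The first trade changes wealth by a bounded factor, so we may assume that $\pi\in\cP$. Let $(x_k,y_k)$ be the Kelly strategy and $(x_k',y_k')$ an optimal strategy for $\gamma$, both started from $\pi$. Set
\[
Y_k:=\frac{\langle g(x_k),x_k'\rangle}{\langle g(x_{k-1}),x_{k-1}'\rangle},\qquad\text{so that}\qquad\frac{|x_n'|}{|y_n|}\leq\bs^{-2}\prod_{k=1}^nY_k .
\]
By~\eqref{eq:shadow}, $\E[Y_k|\cG_{k-1}]\leq1$. Given $\cG_{k-1}$, the variable $Y_k$ has the form considered in Lemma~\ref{lm:onestep}, with the weights $y_{k-1}/|y_{k-1}|$, with $z=|x_k|g(x_k)$, and with
\[
y=\frac{y_{k-1}'}{|y_{k-1}|\,\langle g(x_{k-1}),x_{k-1}'\rangle},\qquad|y|\leq\bs^{-2}.
\]
Fix $n$ and let $\mathbb{Q}$ be the probability measure with density proportional to $|y_n|^\gamma$. Its conditional density in the $k$th period is proportional to $e^{\gamma\Xi_k}$, where $\Xi_k:=G_{n-k}(y_k)-\ln|y_{k-1}|-\inf_\cP G_{n-k}$. By Step 3, $-C-\zeta_-^{(k)}\leq\Xi_k\leq C+\zeta_+^{(k)}$. Thus Lemma~\ref{lm:onestep} gives $\E_{\mathbb{Q}}[\ln Y_k]\leq C\gamma^2$. Using $|y_n|\leq|x_n|$ and~\eqref{eq:jensen}, we obtain
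\[
\mu^\gamma[\ln|x_n'|]-\mu^\gamma[\ln|x_n|]\leq\E_{\mathbb{Q}}\big[\ln(|x_n'|/|y_n|)\big]\leq C+Cn\gamma^2 .
\]
Dividing by $n\bar\eta$ and letting $n\to\infty$, we conclude the proof.
\end{proof}

\section{The lower bound}\label{S:lower}

In this section, we construct markets in which Theorem~\ref{th:upper} is sharp. Until Section~\ref{SS:sharp}, we take $d=3$ and $\eta_n\equiv1$, and we assume that $c_1+h_1>0$. The other commissions are arbitrary.

\subsection{The market}\label{SS:market}

Fix $\alpha\in[1,2)$ and a small $\eps>0$, which will depend only on the commissions. Choose sequences $(\nu_k)_{k\geq1}$ and $(t_k)_{k\geq1}$ such that
\begin{equation}\label{eq:parameters}
\nu_k>0,\qquad\sum_k\nu_k=1,\qquad t_k\geq\max(\eps^{-4},\nu_k^{-2}),
\end{equation}
and put $\delta_k:=t_k^{-\alpha}\leq\eps^4$. Note that $t_k\to\infty$. Let $B_1,B_3$ be standard Brownian motions, and let $N',N'',N_1,N_2,\ldots$ be Poisson processes with intensities $1,\eps^3,\nu_1\delta_1,\nu_2\delta_2,\ldots$, all independent. The process $N:=\sum_kN_k$ has intensity at most $\eps^4$. We define
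\begin{equation}\label{eq:market}
\begin{aligned}
S_2(t)&:=\exp\Big(\sum_kt_kN_k(t)\Big),\\
S_1(t)&:=S_2(t)\,e^{(1/2+\eps)t+B_1(t)}\,\eps^{2N'(t)-2N(t)-4N''(t)},\\
S_3(t)&:=S_2(t)\,e^{(1/2+\eps)t+B_3(t)}\,\eps^{2N'(t)-2N(t)+3t/2}\prod_k\delta_k^{-N_k(t)} .
\end{aligned}
\end{equation}
The process $\ln S$ is a Brownian motion with drift plus a compound Poisson process. Its negative jumps are bounded. The jumps caused by $N_k$ have size $O(t_k)$, and $\sum_k\nu_k\delta_kt_k^\alpha=1$. Hence \A1--\A3 hold and $\E[|r|^\alpha]<\infty$. The Brownian motions give \A4.

Let us explain the design. Relative to asset 2, asset 1 is barely favourable. Because of its commission, the Kelly strategy buys very little of it, but is slow to sell it, so its weight varies over a wide range. Asset 3 loses value quickly and pays off only at rare times when asset 1 also rises. It is therefore held when the weight of asset 1 is low, and sold out when that weight is high. In between, its weight passes through all the scales $\delta_k$. The common factor $S_2$ has no effect on the Kelly strategy, but it matters for $\gamma<0$.

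Below, a driving process written without an argument is evaluated at time 1. We have $\tR:=R/R_2=(\xi_1I_1,1,\xi_3I_3)$, where
\begin{align*}
\xi_1&:=e^{1/2+\eps+B_1}\eps^{2N'},& I_1&:=\eps^{-2N-4N''}\geq1,\\
\xi_3&:=e^{1/2+\eps+B_3}\eps^{2N'+3/2},& I_3&:=\eps^{-2N}\prod_k\delta_k^{-N_k}\geq1 .
\end{align*}
In this subsection, constants depend only on the commissions. Direct computation, using $\delta_k\ln(1/\delta_k)\leq\delta_k^{1/2}\leq\eps^2$ for the last bound, gives
\begin{equation}\label{eq:moments}
\begin{gathered}
\E[\xi_1]=e^{\eps+\eps^2},\qquad\E[\xi_1^2]\leq C,\qquad\E[\xi_3]+\E[\xi_1\xi_3]\leq C\eps^{3/2},\\
\E[\ln(I_1I_3)]\leq C\eps^2 .
\end{gathered}
\end{equation}
We use the events
\begin{align*}
\Omega_0&:=\{N=N''=0\},\qquad A_0:=\Omega_0\cap\{N'\geq1,\ B_1\leq0,\ B_3\leq0\},\\
A_k&:=\{N=N_k=1,\ N'=N''=0,\ |B_1|\leq1,\ |B_3|\leq1\},\qquad k\geq1 .
\end{align*}
For small $\eps$, we have $\Pb[\Omega_0]\geq e^{-2\eps^3}$, $\Pb[A_0]>1/8$, and $\Pb[A_k]\geq\nu_k\delta_k/C$. On $A_0$, we have $\tR_i=\xi_i\leq3\eps^2$ for $i=1,3$.

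\begin{lemma}\label{lm:structure}
If $\eps$ is small enough, in terms of the commissions only, then the following statements hold for all $x\in\bK$ and $y:=\hy(x)$:
\begin{enumerate}[label=(\roman*)]
\item We have $y_1>0$ and $y_2\geq\bs^2|y|/10$.
\item If $x_1\leq\eps^2|x|$, then $y_3>0$.
\item If $y_2>x_2$, and either $y_1<x_1$ or $x_1\geq\bs\eps|x|/2$, then $y_3=0$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $\pi:=y/|y|$. We split the argument into four steps. The first two use Lemma~\ref{lm:marginal}(iii), in which $R$ may be replaced by $\tR$.

\step{1} We prove (i). Restricting the expectation to $A_0$, we get
\[
\bs^{-2}\geq\E\big[1/\langle\pi,\tR\rangle\big]\geq\frac{1}{8(\pi_2+3\eps^2)},
\]
so $\pi_2\geq\bs^2/10$ if $3\eps^2\leq\bs^2/40$. Next, suppose that $\pi_1=0$. The event $\{N''=1,\ N=N'=0,\ |B_1|\leq1,\ |B_3|\leq1\}$ has probability at least $\eps^3/C$, and on it $\tR_1/\langle\pi,\tR\rangle\geq\eps^{-4}/C$. Thus $\bs^{-2}\geq1/(C\eps)$, which is false for small $\eps$.

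\step{2} We show that
\begin{equation}\label{eq:threshold}
\pi_1\geq\eps^{5/4}\implies\pi_3=0,\qquad\qquad\pi_1\leq\eps^{7/4}\implies\pi_3>0 .
\end{equation}
Since $\E[\prod_k\delta_k^{-N_k}]\leq e$, we have $\E[R_3/R_1]\leq e^2\eps^{3/2}$. If $\pi_1\geq\eps^{5/4}$, then $\E[R_3/\langle\pi,R\rangle]\leq e^2\eps^{1/4}<\bs^2$, so $\pi_3=0$. Suppose now that $\pi_1\leq\eps^{7/4}$ and $\pi_3=0$. On $A_k$, $k\geq1$, we have $\langle\pi,\tR\rangle\leq C\eps^{-1/4}$ and $\tR_3\geq\eps^{-1/2}/(C\delta_k)$. These events are disjoint, so
\[
\bs^{-2}\geq\E\big[\tR_3/\langle\pi,\tR\rangle\big]\geq\sum_k\nu_k\,\eps^{-1/4}/C=\eps^{-1/4}/C,
\]
which is again false for small $\eps$.

\step{3} We show that $y_1\leq x_1+C\eps^2|x|$. In view of~\eqref{eq:threshold}, this proves (ii). Let $\ell_0(x):=(b_1x_1+a_2x_2+b_3x_3)/a_2\leq|x|$ be the amount of asset 2 into which $x$ can be converted. Using $z'=(b_1,a_2,b_3)$ and $z'=(a_1,a_2,b_3)$ in~\eqref{eq:P}, we get
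\begin{equation}\label{eq:spread}
(c_1+h_1)(y_1-x_1)^+\leq a_2(\ell_0(x)-\ell_0(y)).
\end{equation}
The function $V:=U-\ln\ell_0-U(e_2)$ is bounded, and it is non-negative because $\ell_0(x)e_2\in\cK(x)$. By Lemma~\ref{lm:marginal}(i), $V(x')\leq(x_1'+x_3')/(\bs x_2')$ whenever $x_2'>0$. Hence, by (i), we have $V(y\cdot\tR)\leq C\eps^2$ on $A_0$. Equation~\eqref{eq:Bellman} at $e_2$ gives $\lambda\geq\E[r_2]$, so the same equation at $x$ yields $U(x)\leq\E[U(y\cdot\tR)]$. Therefore,
\begin{equation}\label{eq:V}
V(x)+\ln\frac{\ell_0(x)}{\ell_0(y)}\leq\E\Big[\ln\frac{\ell_0(y\cdot\tR)}{\ell_0(y)}\Big]+C\eps^2+\frac78\sup V .
\end{equation}
To bound the expectation, let $u_i:=\ell_0(y_ie_i)/\ell_0(y)$, $u:=u_1+u_3$, and $\Gamma:=u_1(\xi_1-1)+u_3(\xi_3-1)$. Then $\ell_0(y\cdot\tR)/\ell_0(y)\leq I_1I_3(1+\Gamma)$. By~\eqref{eq:moments}, $\E[\Gamma]\leq3\eps u$, while $\Gamma\leq-u/2$ on $A_0$. Since $\ln(1+\Gamma)\leq\Gamma-(\Gamma^-)^2/2$, the expectation in~\eqref{eq:V} is at most
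\[
C\eps^2+3\eps u-u^2/64\leq C\eps^2 .
\]
Both terms on the left of~\eqref{eq:V} are non-negative. Taking the supremum over $x$, we first get $\sup V\leq C\eps^2$, and then $\ln(\ell_0(x)/\ell_0(y))\leq C\eps^2$. Thus $\ell_0(x)-\ell_0(y)\leq C\eps^2|x|$, and the claim follows from~\eqref{eq:spread}, as $c_1+h_1>0$.

\step{4} We prove (iii). By~\eqref{eq:threshold}, it is enough to show that $\pi_1\geq\eps/C$. This is clear if $y_1\geq x_1\geq\bs\eps|x|/2$. So let $y_1<x_1$ and $y_2>x_2$, and rescale so that $y=\pi$. For small $t>0$, the position $y^t:=y+t(a_2e_1/b_1-e_2)$ lies in $\cK(x)$. Put
\[
x':=y\cdot\tR,\qquad x'':=x'-te_2\geq(1-t/y_2)x' .
\]
From $y^t\cdot\tR$, selling the additional amount of asset 1 leads to $x''+t\tR_1e_2$. By~\eqref{eq:Kej}, we have $x''/\ell_2(x')\in\cK(e_2)$. Hence $(1+t\tR_1/\ell_2(x'))x''\in\cK(y^t\cdot\tR)$ by~\eqref{eq:K}, and so
\[
0\geq F(y^t)-F(y)\geq\ln(1-t/y_2)+\E\big[\ln(1+t\tR_1/\ell_2(x'))\big].
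\]
Dividing by $t$ and using Fatou's lemma, we get $\E[y_2\tR_1/\ell_2(x')]\leq1$. On $\Omega_0$, part (i) gives $y_2/\ell_2(x')\geq1-C(\pi_1\xi_1+\xi_3)$. Since $\Omega_0$ is independent of $(\xi_1,\xi_3)$, we obtain from~\eqref{eq:moments}
\[
1\geq e^{\eps+\eps^2-2\eps^3}-C(\pi_1+\eps^{3/2})\geq1+\eps-C(\pi_1+\eps^{3/2}).
\]
For small $\eps$, this gives $\pi_1\geq\eps/C$.
\end{proof}

\subsection{Small positions are frequent}\label{SS:window}

From now on, $\eps$ is fixed as in Lemma~\ref{lm:structure}. Constants may depend on the market and on $U$, but not on $k$, $\gamma$, or the initial weights. We put
\[
y^*:=\hy(e_2),\qquad\kappa:=b_3/a_2\in[\bs,1].
\]
By Lemma~\ref{lm:structure}(i),(ii), both $y^*$ and $\hy(e_3)$ have positive coordinates.

We show that, one period after $y^*$, the weight of asset 3 is of order $\delta_k$ with probability at least of order $\nu_k$. The point is that this bound does not involve $\delta_k$.

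\begin{proposition}\label{pr:window}
For all large $k$, there is an event $E_k\in\cG_1$ with $\Pb[E_k]\geq\nu_k/C$ on which the following holds. We have $|r|\leq C$, and the vectors $x:=y^*\cdot R$ and $y:=\hy(x)$, after both are divided by $x_2+\kappa x_3$, satisfy
\begin{equation}\label{eq:window}
x_2\leq\tfrac14,\qquad x_3\geq\tfrac12,\qquad y_2\geq\tfrac12,\qquad\delta_k\leq y_3\leq2\delta_k .
\end{equation}
\end{proposition}
\begin{proof}
Write $\delta:=\delta_k$ and $w_0:=\bs^3/20$. Consider the positions
\[
x(u,w):=\big(u,\,w,\,(1-w)/\kappa\big),\qquad(u,w)\in\mathcal{R}:=[\eps^2,\eps]\times[w_0/2,w_0].
\]
They satisfy $x_2+\kappa x_3=1$, $1\leq|x|\leq2/\bs$, and the first two bounds in~\eqref{eq:window}. Let $\mathcal{R}_k$ be the set of points of $\mathcal{R}$ at which $\delta\leq\hy_3(x(u,w))\leq2\delta$.

\step{1} We describe the Kelly trade on $\mathcal{R}_k$. By Lemma~\ref{lm:structure}(i), we have $\hy_2\geq\bs^3/10>w$ on $\mathcal{R}$, so asset 2 is bought. On $\mathcal{R}_k$, asset 1 is not sold, by Lemma~\ref{lm:structure}(iii). For large $k$ it is not bought either, since otherwise Lemma~\ref{lm:cone} with $j=3$ would give $2\delta\geq\hy_3(e_3)$. By the self-financing condition, the post-trade position is therefore
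\[
y[u,v]:=(u,\,1-\kappa v,\,v)
\]
for some $v\in[\delta,2\delta]$, and~\eqref{eq:window} holds. All positions of this form lie in $\cK(x(u,w))$. Hence $v$ maximises over $[\delta,2\delta]$ the function
\[
f(u,v):=\E[U(y[u,v]\cdot\tR)]=F(y[u,v])-\E[r_2].
\]

By Lemma~\ref{lm:structure}(ii),(iii), the continuous function $\hy_3(x(u,w))$ is bounded away from zero for $u=\eps^2$ and vanishes for $u=\eps$. Thus, for large $k$ and each $w$, there are $u'<u''$ such that $[u',u'']\times\{w\}\subset\mathcal{R}_k$, with $\hy_3=2\delta$ at $u'$ and $\hy_3=\delta$ at $u''$.

\step{2} We show that $\ln(u''/u')\geq\nu_k/C$. For $u\in[\eps^2,\eps]$, let
\[
\Psi(u):=U(y[u,2\delta]\cdot\tR)-U(y[u,\delta]\cdot\tR).
\]
The two arguments of $U$ are $x^\circ+\delta\tR_3e_3$ and $x^\circ+\kappa\delta e_2$, where $x^\circ:=(u\tR_1,1-2\kappa\delta,\delta\tR_3)$ has norm at least $1/2$. By Lemma~\ref{lm:marginal}(i),
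\begin{equation}\label{eq:Psi}
\ln\big(1+\bs\delta\tR_3/|x^\circ|\big)-2\delta/\bs\leq\Psi(u)\leq2\delta\tR_3/\bs .
\end{equation}
On $A_k$, we have $|x^\circ|\leq C$ and $\delta\tR_3\geq1/C$, so $\Psi(u)\geq1/C$ for large $k$. The concavity of $e^U$ now gives
\[
f(u,\tfrac32\delta)-\tfrac12f(u,\delta)-\tfrac12f(u,2\delta)\geq\E[\ln\cosh(\Psi(u)/2)]\geq\nu_k\delta/C .
\]
Since $f(u',2\delta)\geq f(u',\frac32\delta)$ and $f(u'',\delta)\geq f(u'',2\delta)$, we obtain
\begin{equation}\label{eq:ends}
\E[\Psi(u')]\geq\nu_k\delta/C,\qquad\E[\Psi(u'')]\leq0 .
\end{equation}

On the other hand, $\Psi(u)$ depends on $u$ and $B_1$ only through $\ln u+B_1$. By~\eqref{eq:Psi}, $|\Psi(u)|\leq C\delta(1+\tR_3)$. This bound does not involve $B_1$, and $\E[\tR_3]\leq\E[\xi_3]\exp(\eps^{-2})<\infty$. Two normal densities with unit variance are at $L^1$-distance at most the difference of their means. Integrating over $B_1$ first, we therefore get
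\[
|\E[\Psi(u')]-\E[\Psi(u'')]|\leq C\delta\ln(u''/u').
\]
Together with~\eqref{eq:ends}, this proves the claim of the step.

\step{3} Let $E_k$ be the event that $N=N'=N''=0$ and that $y^*\cdot R$ is a multiple of $x(u,w)$ for some $(u,w)\in\mathcal{R}_k$. In the absence of jumps, the relevant parameters are
\[
u=\frac{y_1^*\xi_1}{y_2^*+\kappa y_3^*\xi_3},\qquad w=\frac{y_2^*}{y_2^*+\kappa y_3^*\xi_3}.
\]
Thus $B_3\mapsto w$ is a homeomorphism of $\R$ onto $(0,1)$, and $\ln u-B_1$ is a continuous function of $B_3$. The rectangle $\mathcal{R}$ corresponds to a compact set of values of $(B_1,B_3)$, on which $r$ is bounded and the Gaussian density is bounded below. By Step 2, for each $B_3$ in a fixed interval, the values of $B_1$ with $(u,w)\in\mathcal{R}_k$ contain an interval of length $\nu_k/C$. Hence $\Pb[E_k]\geq\nu_k/C$.
\end{proof}

\subsection{Perturbation of a cycle}\label{SS:cycle}

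We now let the risk-averse investor sell a part of the small position from Proposition~\ref{pr:window}, and we follow the effect until the Kelly strategy regenerates.

\begin{proposition}\label{pr:loss}
For all large $k$, all $\gamma<0$ with $1\leq|\gamma|t_k\leq2$, and all $\pi\in\cS$, we have $\cL(\gamma,\pi)\geq\nu_k^3\delta_k/C$.
\end{proposition}
\begin{proof}
Write $\delta:=\delta_k$, $p_k:=\Pb[E_k]$, and $\cL:=\cL(\gamma,\pi)$. For transparency, we split the proof into four steps: (1) construction of a cycle; (2) construction of a perturbation with mean zero; (3) a lower bound for $\cL$ in terms of this perturbation; (4) estimation of that bound. In this proof, $y_{n,i}$ is the $i$th coordinate of the position $y_n$.

\step{1} Let $A_*$ be the event that $N=N'=N''=0$ and $B_1,B_3\in[-K-1,-K]$. By Lemma~\ref{lm:structure}(i), we can fix $K$ so large that, on $A_*$, we have $\pi'\cdot R\in\cC_2(1/3)$ for all $\pi'\in\cP$. Let $(x_n,y_n)$ be the Kelly strategy with $x_0=y_0=y^*$, and set
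\[
T:=\min\{n\geq3\colon x_n\in\cC_2(1/3)\},\qquad X:=\ell_2(x_T).
\]
We have $\Pb[T>n|\cG_1]\leq(1-\Pb[A_*])^{n-2}$ for $n\geq2$, and $y_T=Xy^*$ by Lemma~\ref{lm:cone}.

The value $\lambda^\gamma$ is monotone in $\gamma$, so it is bounded on $[-1,0]$. Let $H:=\sum_{n=1}^T(C_0+\zeta_-^{(n)})$, where $C_0:=1+\ln(1/\bs)+\sup_{[-1,0]}|\lambda^\gamma|$. Then $T\leq H$, and every strategy $(x_n',y_n')$ with $y_0'=y^*$ satisfies
\begin{equation}\label{eq:H}
n\lambda^\gamma-\ln(|y_n'|/|y^*|)\leq H,\qquad n\leq T .
\end{equation}
For a sufficiently small fixed $\sigma>0$, the Cauchy--Schwarz inequality gives
\begin{align*}
\E[e^{\sigma H}|\cG_1]&\leq e^{\sigma(C_0+\zeta_-^{(1)})}\sum_n\Pb[T=n|\cG_1]^{1/2}\big(\E[e^{2\sigma(C_0+\zeta_-)}]\big)^{(n-1)/2}\\
&\leq Ce^{\sigma\zeta_-^{(1)}}.
\end{align*}
Also, $\ln X\leq\sum_{n=1}^T\zeta_+^{(n)}$. Using Wald's identity and the bound on $r^{(1)}$ on $E_k$, we get
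\begin{equation}\label{eq:Hmoments}
\E[e^{\sigma H}]\leq C,\qquad\E\big[1_{E_k}\big(e^{\sigma H}+(\ln X)^+\big)\big]\leq Cp_k .
\end{equation}

\step{2} For $|\theta|\leq1/2$, we define a strategy $(x_n^\theta,y_n^\theta)$ with $x_0^\theta=y_0^\theta=y^*$ by
\begin{gather*}
y_1^\theta:=y_1+\theta\,1_{E_k}\,y_{1,3}(\kappa e_2-e_3),\\
y_n^\theta:=M(x_n)x_n^\theta\quad(1<n<T),\qquad y_n^\theta:=\hy(x_n^\theta)\quad(n\geq T).
\end{gather*}
By~\eqref{eq:window}, on $E_k$ the modified trade at time 1 still sells asset 3 and buys asset 2, so $y_1^\theta\in\Sigma(x_1)$. The later trades are self-financing by Lemma~\ref{lm:linear}. For $\theta=0$, we recover the Kelly strategy.

We have $x_T^\theta=\mathcal{M}y_1^\theta$ for a random matrix $\mathcal{M}$ with non-negative entries which does not depend on $\theta$. Since $y_1/2\leq y_1^\theta\leq3y_1/2$, it follows from~\eqref{eq:margin} and Lemma~\ref{lm:cone} that $y_T^\theta=\ell_2(x_T^\theta)y^*$. Let $\beta_i:=y_{1,i}\,\ell_2(\mathcal{M}e_i)/X$ be the share of the final wealth that comes from the holding of asset $i$ at time 1. These shares are non-negative and sum to one. We obtain
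\[
y_T^\theta=X(1+\theta Z)\,y^*,\qquad Z:=Z_2-Z_3,
\]
where
\[
0\leq Z_2:=1_{E_k}\frac{\kappa y_{1,3}}{y_{1,2}}\beta_2\leq4\delta1_{E_k},\qquad0\leq Z_3:=1_{E_k}\beta_3\leq1_{E_k}.
\]

By~\eqref{eq:Bellman}, the process $F(y_n^\theta)-n\lambda$ is a supermartingale, and for $\theta=0$ it is a martingale. Its increments are bounded by $C+|r^{(n)}|$, and $\E[T]<\infty$, so we may stop it at $T$. This gives
\[
\E[\ln X+\ln(1+\theta Z)]\leq\lambda\E[T]=\E[\ln X].
\]
Thus $\E[\ln(1+\theta Z)]$ is maximal at the interior point $\theta=0$. Consequently,
\begin{equation}\label{eq:meanzero}
\E[Z]=0,\qquad\E[Z_3]=\E[Z_2]\leq4\delta p_k .
\end{equation}

\step{3} Let $k$ be so large that $|\gamma|\leq\min(1,\sigma/2)$. Put $D:=X^\gamma e^{-\gamma\lambda^\gamma T}$, so that $D\leq e^{|\gamma|H}$ by~\eqref{eq:H}. We show that
\begin{equation}\label{eq:sandwich}
\E[D(1+\theta Z)^\gamma]\geq1\geq\E[De^{\gamma\cL T}].
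\end{equation}
Take a solution to~\eqref{eq:Bellman} for $\gamma$. Then $\exp(\gamma(F^\gamma(y_n^\theta)-n\lambda^\gamma))$ is a submartingale. By~\eqref{eq:H}, up to time $T$ it is bounded by the integrable variable $C_\gamma e^{|\gamma|H}$, where $C_\gamma$ is a constant. Stopping it at $T$ gives the first inequality.

For the second one, let $(\bar x_n,\bar y_n)$ be the Kelly strategy started from $\pi$, and take any
\[
\Lambda>\gamma J^\gamma(\Pi^0,\pi)=\limsup_{n\to\infty}\frac1n\ln\E[|\bar x_n|^\gamma].
\]
On $A_*^{(1)}$, the position $\bar y_1$ is a bounded multiple of $y^*$. From then on, the path splits into cycles whose growth factors and lengths $(X_j,T_j)$ are independent copies of $(X,T)$. At time $n=1+T_1+\ldots+T_j$, we have $|\bar x_n|\leq CX_1\cdots X_j$. Hence
\[
\infty>\sum_ne^{-\Lambda n}\E[|\bar x_n|^\gamma]\geq\frac{e^{-\Lambda}\Pb[A_*]}{C}\sum_j\big(\E[X^\gamma e^{-\Lambda T}]\big)^j,
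\]
so $\E[X^\gamma e^{-\Lambda T}]<1$. Letting $\Lambda\downarrow\gamma J^\gamma(\Pi^0,\pi)=\gamma(\lambda^\gamma-\cL)$ completes the proof of~\eqref{eq:sandwich}.

We have $e^{\gamma\cL T}\geq1+\gamma\cL T$, and $(1+t)^\gamma\leq1+\gamma t+8|\gamma|t^2$ for $|t|\leq1/2$. Inserting these bounds into~\eqref{eq:sandwich} and dividing by $\gamma<0$, we arrive at
\begin{equation}\label{eq:key}
\cL\,\E[DT]\geq\theta\,\E[DZ]-8\theta^2\,\E[DZ^2].
\end{equation}

\step{4} We estimate the three expectations in~\eqref{eq:key}. By~\eqref{eq:Hmoments}, $\E[DT]\leq C$. Let $\iota_k:=(\ln t_k)/t_k$, and note that $\iota_k/\nu_k\to0$ by~\eqref{eq:parameters}. If $H\leq(4/\sigma)\ln(1/\delta)$, then $(D-1)^+\leq C\iota_k$. Otherwise, $D\leq e^{\sigma H/2}\leq\delta^2e^{\sigma H}$. Thus, by~\eqref{eq:Hmoments}, \eqref{eq:meanzero}, and $\delta\leq\iota_k$,
\begin{equation}\label{eq:err1}
\E[(D-1)^+(Z_2+Z_3)]\leq C\iota_k\delta p_k+C\delta^2p_k\leq C\iota_k\delta p_k .
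\end{equation}
Since $Z^2\leq Z_2+Z_3$, this and~\eqref{eq:meanzero} give $\E[DZ^2]\leq C\delta p_k$. Next, $(1-D)^+\leq|\gamma|((\ln X)^++H)$, so~\eqref{eq:Hmoments} yields
\begin{equation}\label{eq:err2}
\E[(1-D)^+Z_2]\leq C|\gamma|\delta p_k\leq C\iota_k\delta p_k .
\end{equation}

The main term comes from the event $E_k\cap A_k^{(2)}\cap A_*^{(3)}$, which has probability at least $p_k\nu_k\delta/C$. On this event, $T=3$, and each of the quantities
\[
|y_1|,\quad y_{1,3}/\delta,\quad e^{-t_k}R_1^{(2)},\quad e^{-t_k}R_2^{(2)},\quad e^{-t_k}\delta R_3^{(2)},\quad R_i^{(3)}\ \ (i=1,2,3)
\]
lies in $[1/C,C]$. By~\eqref{eq:K}, the matrix $M(x_2)$ changes the norm of a non-negative vector by a factor in $[\bs,1]$. Hence both $X$ and $\beta_3X$ lie in $[e^{t_k}/C,Ce^{t_k}]$. It follows that $Z_3\geq1/C$. As $|\gamma|t_k\geq1$, it also follows that $D\leq e^{-|\gamma|(t_k-C)}\leq e^{-1/2}$ for large $k$. Therefore,
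\begin{equation}\label{eq:main}
\E[(1-D)^+Z_3]\geq\nu_k\delta p_k/C .
\end{equation}

By~\eqref{eq:meanzero}, $\E[DZ]=\E[(D-1)(Z_2-Z_3)]$. Combining~\eqref{eq:err1}, \eqref{eq:err2}, and~\eqref{eq:main}, we get $\E[DZ]\geq\nu_k\delta p_k/C$ for large $k$. Thus, for some $C_2\geq1$, the right-hand side of~\eqref{eq:key} is at least $\delta p_k(\theta\nu_k/C_2-C_2\theta^2)$ for all $\theta\in[0,1/2]$. The choice $\theta:=\nu_k/(2C_2^2)$ gives $\cL\geq\nu_k^2\delta p_k/C$. Since $p_k\geq\nu_k/C$, the proof is complete.
\end{proof}

\subsection{Sharpness of the rates}\label{SS:sharp}

We can now prove the main result of the paper.

\begin{theorem}\label{th:lower}
Let $d\geq3$, and let the commissions $c,h\in[0,1)^d$ be not all zero. Let $\alpha\in[1,2)$, and let $\omega\colon(0,1)\to(0,\infty)$ satisfy $\omega(0+)=0$. Then there is a market satisfying \A1--\A4 and $\E[|r|^\alpha]<\infty$, with $\eta_n\equiv1$ and with $\ln S$ a Brownian motion with drift plus a compound Poisson process, in which the following statements hold:
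\begin{enumerate}[label=(\roman*)]
\item For some $C$ and all $\gamma<0$ close to zero, we have
\[
\inf_{\pi\in\cS}\cL(\gamma,\pi)\geq\frac{|\gamma|^\alpha}{C\ln^6(1/|\gamma|)} .
\]
\item We have
\[
\limsup_{\gamma\uparrow0}\frac{\inf_{\pi\in\cS}\cL(\gamma,\pi)}{|\gamma|^\alpha\,\omega(|\gamma|)}=\infty .
\]
\end{enumerate}
\end{theorem}
\begin{proof}
Relabel the assets so that $c_1+h_1>0$, and first let $d=3$. We use the market~\eqref{eq:market} with
\[
\nu_{2j-1}:=\frac1{2j(j+1)},\qquad t_{2j-1}:=2^jt_*,\qquad\nu_{2j}:=2^{-j-1},\qquad j\geq1 .
\]
The constant $t_*$ and the numbers $t_{2j}$ are chosen so large that~\eqref{eq:parameters} holds and $\omega(1/t_{2j})\leq\nu_{2j}^4$.

For each $\gamma<0$ close to zero, there is an odd $k$ with $1\leq|\gamma|t_k\leq2$. It satisfies $\delta_k\geq(|\gamma|/2)^\alpha$ and $\nu_k\geq1/(C\ln^2(1/|\gamma|))$, so Proposition~\ref{pr:loss} gives (i). For large even $k$ and $\gamma=-1/t_k$, the same proposition gives
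\[
\inf_{\pi\in\cS}\cL(\gamma,\pi)\geq\frac{\nu_k^3|\gamma|^\alpha}{C}\geq\frac{|\gamma|^\alpha\omega(|\gamma|)}{C\nu_k},
\]
which proves (ii).

Now let $d>3$, and let $\bs$ refer to all $d$ assets. Build the first three assets as above, with $\eps$ so small that also $3\eps^2\leq\bs^2/40$. For $i\geq4$, set $S_i(t):=S_2(t)e^{B_i(t)-mt}$, with new independent Brownian motions $B_i$ and a large constant $m$. Assumptions \A1--\A4 and the moment condition still hold. For large $m$, the event $A_0\cap\{R_i/R_2\leq3\eps^2\text{ for all }i\geq4\}$ has probability at least $1/8$. As in Step 1 of the proof of Lemma~\ref{lm:structure}, we get $\pi_2\geq\bs^2/10$ for all $\pi\in\cP$. Hence, for $i\geq4$ and large $m$,
\[
\E[R_i/\langle\pi,R\rangle]\leq10\,\bs^{-2}e^{1/2-m}<\bs^2,
\]
so $\pi_i=0$ by Lemma~\ref{lm:marginal}(iii). It follows that the restriction of $U$ to the first three coordinates solves the three-asset Bellman equation and has a concave lift. After its first trade, the Kelly strategy is therefore a Kelly strategy of the three-asset market. The additional assets cannot decrease $\lambda^\gamma$, so (i) and (ii) remain true.
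\end{proof}

Combining Theorems~\ref{th:upper} and~\ref{th:quadratic} with Theorem~\ref{th:lower} for $\alpha=1$, we obtain the following dichotomy.

\begin{corollary}\label{cor:dichotomy}
Fix $d\geq2$ and the commissions. If $d=2$ or $c=h=0$, then $\sup_\pi\cL(\gamma,\pi)=O(\gamma^2)$ in every market satisfying \A1--\A4. Otherwise, $\sup_\pi\cL(\gamma,\pi)=o(|\gamma|)$ in every such market, but no bound $O(|\gamma|\omega(|\gamma|))$ with $\omega(0+)=0$ holds in all of them, even with a constant that depends on the market.
\end{corollary}

\section{Examples}\label{S:examples}

The first example shows that the exponent 2 in Theorems~\ref{th:upper} and~\ref{th:quadratic} cannot be raised. The second one shows that infinite variance and transaction costs do not force a slow rate.

\begin{example}[Log-normal returns]\label{ex:lognormal}
Let $d=2$, $c=h=0$, $\eta_n\equiv1$, $S_1\equiv1$, and $S_2(t)=e^{B(t)}$ for a standard Brownian motion $B$. Put $X:=(1+R_2)/2$ and $Z:=\tanh(B(1)/2)$. The weights $(\frac{1-\theta}2,\frac{1+\theta}2)$ yield the one-period growth $X(1+\theta Z)$. Since $\E[Z]=0$, the Kelly weights correspond to $\theta=0$. A Taylor expansion at $(\gamma,\theta)=(0,0)$ gives
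\[
\mu^\gamma[\ln(X(1+\theta Z))]-\mu^\gamma[\ln X]=\gamma\theta\,\E[Z\ln X]-\tfrac12\theta^2\E[Z^2]+O(|\gamma|^3+|\theta|^3).
\]
Both $Z$ and $\ln X$ are strictly increasing in $B(1)$, so $\E[Z\ln X]>0$. Taking $\theta:=\gamma\E[Z\ln X]/\E[Z^2]$, we get $\cL(\gamma,\pi)\geq\gamma^2/C$ for $\gamma$ close to zero.
\end{example}

\begin{example}[Independent heavy tails]\label{ex:heavy}
As in~\citet[Example 6.1]{JelSte2026}, consider a market satisfying \A1--\A4 in which $R_1,\ldots,R_d$ are independent and $\E[R_i]=\infty$ for all $i$. The log-returns may have no moment of order greater than one. If $\pi_i=0$, then $\E[R_i/\langle\pi,R\rangle]=\infty$ by independence, so $\cP\subset\cS_0$ by Lemma~\ref{lm:marginal}(iii). By Theorem~\ref{th:quadratic}, the loss is $O(\gamma^2)$ for any commissions.

The same conclusion holds in every market satisfying \A1--\A4 and the growth condition \A5 of~\cite{JelSte2026}, because their Proposition 3.16 then gives $\cP\subset\cS_0$. Thus, that condition, which is not needed for the convergence of the loss to zero, improves the best general rate from $o(|\gamma|)$ to $O(\gamma^2)$.
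\end{example}

\begin{thebibliography}{99}

\bibitem[Algoet and Cover(1988)]{AlgCov1988}
Algoet, P.~H. and Cover, T.~M. (1988), `Asymptotic optimality and asymptotic equipartition properties of log-optimum investment', \emph{Annals of Probability} \textbf{16}(2), 876--898.

\bibitem[Bahsoun et~al.(2009)]{BahEvsTak2009}
Bahsoun, W., Evstigneev, I.~V. and Taksar, M.~I. (2009), `Growth-optimal investments and numeraire portfolios under transaction costs: an analysis based on the von Neumann--Gale model', arXiv:0909.4730.

\bibitem[B\"auerle et~al.(2024)]{BauPitSte2024}
B\"auerle, N., Pitera, M. and Stettner, \L. (2024), `Blackwell optimality and policy stability for long-run risk sensitive stochastic control', arXiv:2406.15952.

\bibitem[Bielecki and Pliska(1999)]{BiePli1999}
Bielecki, T.~R. and Pliska, S.~R. (1999), `Risk-sensitive dynamic asset management', \emph{Applied Mathematics and Optimization} \textbf{39}, 337--360.

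\bibitem[Di~Masi and Stettner(2000)]{DiMSte2000}
Di~Masi, G.~B. and Stettner, \L. (2000), `Infinite horizon risk sensitive control of discrete time Markov processes with small risk', \emph{Systems \& Control Letters} \textbf{40}, 15--20.

\bibitem[Guasoni and Robertson(2012)]{GuaRob2012}
Guasoni, P. and Robertson, S. (2012), `Portfolios and risk premia for the long run', \emph{Annals of Applied Probability} \textbf{22}(1), 239--284.

\bibitem[Jelito and Stettner(2026)]{JelSte2026}
Jelito, D. and Stettner, \L. (2026), `Long-run risk-sensitive portfolio optimisation with proportional transaction costs and log L\'evy asset prices', arXiv:2608.18676.

\bibitem[Kallsen and Muhle-Karbe(2010)]{KalMuh2010}
Kallsen, J. and Muhle-Karbe, J. (2010), `On using shadow prices in portfolio optimization with transaction costs', \emph{Annals of Applied Probability} \textbf{20}(4), 1341--1358.

\bibitem[Kelly(1956)]{Kel1956}
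Kelly, J.~L. (1956), `A new interpretation of information rate', \emph{Bell System Technical Journal} \textbf{35}, 917--926.

\bibitem[Larsen et~al.(2018)]{LarMosZit2018}
Larsen, K., Mostovyi, O. and \v{Z}itkovi\'c, G. (2018), `An expansion in the model space in the context of utility maximization', \emph{Finance and Stochastics} \textbf{22}, 297--326.

\bibitem[Long(1990)]{Lon1990}
Long, J.~B. (1990), `The numeraire portfolio', \emph{Journal of Financial Economics} \textbf{26}, 29--69.

\bibitem[Ney and Nummelin(1987)]{NeyNum1987}
Ney, P. and Nummelin, E. (1987), `Markov additive processes I. Eigenvalue properties and limit theorems', \emph{Annals of Probability} \textbf{15}(2), 561--592.

\bibitem[Nutz(2012)]{Nut2012}
Nutz, M. (2012), `Risk aversion asymptotics for power utility maximization', \emph{Probability Theory and Related Fields} \textbf{152}, 703--749.

\bibitem[Pitera and Stettner(2023)]{PitSte2023}
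Pitera, M. and Stettner, \L. (2023), `Discrete-time risk sensitive portfolio optimization with proportional transaction costs', \emph{Mathematical Finance} \textbf{33}(4), 1287--1313.

\bibitem[Stettner(2024)]{Ste2024}
Stettner, \L. (2024), `Stability of long run functionals with respect to stationary Markov controls', arXiv:2412.00587.

\end{thebibliography}

\end{document}
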